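# Average Behavior in Learning Models with Bounded Memory: A Short Proof

Claude

*Autonomous unpublished manuscript*

Canning (1992) showed that if adaptive agents have bounded memory and sometimes make mistakes that are independent of history, then the distribution of histories converges geometrically to a unique equilibrium, and the frequencies of actions and outcomes converge with probability one. We derive all of this from one independence lemma and the law of large numbers for coin tossing. Canning's companion theorem for unbounded memory is false as stated. We give a counterexample, and recover a weaker conclusion when the outcome space is compact, behavior is continuous, and the influence of the past is summable. *Journal of Economic Literature* Classification Numbers: C62, D80.

## 1. INTRODUCTION

When agents adapt to one another, an early accident can shape all later play. Canning [6] found simple conditions that remove this dependence on initial conditions: memory is bounded, and each agent occasionally acts at random. His main result, Theorem 3a, says that there is then exactly one invariant distribution of histories. It is approached geometrically in total variation, and it determines the long run frequencies of actions and outcomes along almost every path.

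Canning's proof passes through quasi-compactness, equicontinuity, and two uniqueness criteria from Futia [13], and ends with Birkhoff's ergodic theorem. Two much shorter routes are known, and they are the proper standard of comparison.

The first is Doeblin's contraction argument (see Doob [10, Chapter V]). It deals with the distribution at a given date in a few lines, but frequencies along a path need a second argument. One can prove that the stationary process is ergodic, apply Birkhoff's theorem, and transfer the result to other initial conditions. Forré [11, Section 8] gives a recent account in a more general setting. One can bound covariances and then use a strong law for weakly correlated variables. Or one can cut the path into cycles at random regeneration times and compare cycle sums with cycle lengths, following Athreya and Ney [1] and Nummelin [16]. Lau and Yano [15] extend this method to time-inhomogeneous chains.

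The second route, and the closest to ours, is coupling from the past (Propp and Wilson [17], Foss and Tweedie [12], Athreya and Stenflo [2]). One represents the process by independent random maps, extends these into the infinite past, and builds a stationary path which every other path eventually joins. The ergodic theorem, applied to that path, gives the frequencies.

We work instead with a window of fixed length. Consider the event that memory was wiped clean by mistakes within the last $m$ periods and that the current state lies in a set $B$. This event is *exactly* independent of everything before the window. Its probability increases with $m$, and the limit defines the equilibrium probability of $B$. Its occurrences in disjoint windows are coin tosses. The same event therefore bounds from below both the probability of $B$ and the frequency of $B$. The complement of $B$ supplies the upper bounds.

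The proof needs no fixed point theorem, covariance estimate, stopping time, coupling, or ergodic theorem. The one probabilistic limit law it uses is Borel's: independent events of common probability $c$ occur with limiting frequency $c$, almost surely. That law is itself the special case of Canning's theorem in which the outcome is a coin toss that ignores the actions.

The ingredients have precedents. Canning uses runs of mistakes to verify Doeblin's condition. Our limit measure is the familiar decomposition by the last regeneration, and Chestnut and Lladser [7] use such breaks in dependence to prove convergence for finite chains. Splitting a sequence into independent arithmetic progressions is a standard device, found for example in Hoeffding [14]. Our contribution is the one-sided, fixed-window argument that obtains every conclusion from the same event.

Section 2 gives the result for bounded memory. Section 3 concerns Canning's Theorem 3b, which asserts the same conclusions for unbounded memory and a compact outcome space. That statement cannot be proved, because each of its conclusions can fail. We show this by example and then give a corrected version, with an extra hypothesis and weaker modes of convergence. Section 2 does not depend on Section 3.

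## 2. AVERAGE BEHAVIOR WITH BOUNDED MEMORY

There are $n$ agents. In period $t=0,1,\dots$ they choose an action profile $a_t\in A=A_1\times\dots\times A_n$, and an outcome $s_t\in S$ follows. We keep Canning's assumptions and his numbering of them. The total variation norm is written $|\cdot|$, so that $|w-w'|=2\sup_G|w(G)-w'(G)|$ for probability measures.

*Assumption* 1. The sets $A_1,\dots,A_n$ and $S$ are Borel subsets of Polish spaces.

*Assumption* 2a. The history is $h_t=(s_{t-1},\dots,s_{t-k})\in H=S^k$, where $1\le k<\infty$. Agent $i$ plans to play $f_i(h_t)$, where $f_i:H\to A_i$ is continuous.

*Assumption* 3. In each period each agent independently makes a mistake with probability $p>0$. The plan is then replaced by an independent draw from a fixed, finitely supported distribution $\alpha_i$.

*Assumption* 4. The outcome $s_t$ is drawn from a distribution $g(a_t,\cdot)$, and $a\mapsto g(a,\cdot)$ is continuous in total variation.

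Let $M_t$ be the set of agents who make a mistake in period $t$. These sets are independent and identically distributed, and may be drawn in advance, independently of $h_0$. Let $\mathcal F_t$ be the $\sigma$-algebra generated by $h_0$ and by $(M_u,a_u,s_u)$ for $u<t$.

Write $\theta_h$ for the distribution of the action profile at history $h$, mistakes included. Write $P(h,G)$ for the probability that the next history lies in $G$. The distribution $w_t$ of $h_t$ then satisfies $w_{t+1}=Tw_t$, where
$$Tw(G)=\int_H P(h,G)\,w(dh).$$

To treat actions and histories together, define the *state* at date $t\ge1$ to be $x_t=(a_{t-1},h_t)\in X=A\times H$. A *reset* is a run of $k$ consecutive periods in each of which every agent makes a mistake. For $t\ge m\ge1$ and measurable $B\subseteq X$, let
$$R_{t,m}(B)=\{\text{periods }t-m,\dots,t-1\text{ contain a reset, and }x_t\in B\}.$$

**LEMMA 1.** *Under Assumptions 1, 2a, 3, and 4, for each $m\ge1$ there is a measure $\mu_m$ on $X$ such that, for every $w_0$, every $t\ge m$, and every measurable $B$,*
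$$\Pr\big(R_{t,m}(B)\mid\mathcal F_{t-m}\big)=\mu_m(B). \tag{1}$$

*Proof.* See Appendix.

Put $\varepsilon_m=(1-p^{nk})^{\lfloor m/k\rfloor}$, with $0^0=1$. The next result is Canning's Theorem 3a with an explicit rate.

**THEOREM 2.** *Under Assumptions 1, 2a, 3, and 4, $T$ has a unique invariant probability measure $w^*$, and for every $w_0$,*
$$|w_t-w^*|\le2\varepsilon_t. \tag{2}$$
*Define a probability measure on $A\times S$ by*
$$\pi(da,ds)=\int_H w^*(dh)\,\theta_h(da)\,g(a,ds). \tag{3}$$
*For every $w_0$ and every measurable $C\subseteq A\times S$, with probability one,*
$$\frac1N\,\#\{t<N:(a_t,s_t)\in C\}\to\pi(C). \tag{4}$$
*Also, with probability one, the empirical distribution of $(a_t,s_t)$ converges weakly to $\pi$.*

*Proof.* See Appendix.

The proof uses continuity only to make $f_i$ and $g$ measurable, and it does not use the finite support of the $\alpha_i$. Apart from its last sentence, the theorem therefore holds for measurable rules on arbitrary measurable spaces.

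An example from [6] shows what the measures $\mu_m$ look like. Take $n=k=1$ and $A=S=\{0,1,2,\dots\}$, with the outcome equal to the action. The agent plans to add one to the previous outcome, and a mistake is to play zero. A mistake in the last $m$ periods tells us the latest action, whatever happened earlier. Thus $\mu_m$ gives weight $p(1-p)^a$ to each action $a<m$, and leaves mass $(1-p)^m$ unassigned. Lengthening the window fills in the geometric distribution one term at a time. In this example $|w_t-w^*|$ tends to $2(1-p)^t$ as the starting point $h_0$ tends to infinity, so (2) is sharp.

## 3. UNBOUNDED MEMORY

Theorem 3b of [6] claims a unique invariant measure, geometric convergence in total variation, and limiting frequencies independent of $w_0$, when Assumption 2a is replaced by the following.

*Assumption* 2b. The set $S$ is compact, and the history is $h_t=(s_{t-1},s_{t-2},\dots)\in H=S^\infty$. The plans $f_i:H\to A_i$ are continuous in the product topology.

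Renewal processes are a standard source of examples with infinite memory, and one of them refutes the claim.

**PROPOSITION 3.** *There is a model satisfying Assumptions 1, 2b, 3, and 4 which has two distinct invariant probability measures, and in which the limiting frequency of an outcome depends on the initial history.*

*Proof.* Take $n=1$, $A=[0,1]$, $S=\{0,1\}$, and $g(a,\{1\})=a$. Let $p=1/2$, and let a mistake be the action $0$. Let $\ell(h)\in\{1,2,\dots,\infty\}$ be the position of the first $1$ in $h$, and put $f(h)=4/(\ell(h)+3)$. If two histories share their first $j$ coordinates, their plans differ by at most $4/(j+4)$. So $f$ is continuous and all the assumptions hold.

The history $(0,0,\dots)$ is absorbing. The point mass there is invariant, and from it the outcome $1$ has frequency zero.

Now start from a history with $\ell=1$. At history $h$ the outcome $1$ has probability $2/(\ell(h)+3)$. The gaps between successive ones are therefore independent copies of a variable $D$ with
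$$\Pr(D>r)=\prod_{\ell=1}^r\frac{\ell+1}{\ell+3}=\frac6{(r+2)(r+3)},\qquad ED=\sum_{r\ge0}\Pr(D>r)=3.$$
By the strong law for these gaps, the outcome $1$ has frequency $1/3$ almost surely.

For a second invariant measure, describe a history with infinitely many ones by $(\ell,D_1,D_2,\dots)$, where the $D_i$ are the gaps between its successive ones. Take these coordinates independent, with each $D_i$ distributed as $D$ and with $\Pr(\ell=r)=\Pr(D\ge r)/3$. Of the mass at $\ell=r$, an amount $\Pr(D\ge r+1)/3$ moves to $(r+1,D_1,D_2,\dots)$. The remaining $\Pr(D=r)/3$ moves to $(1,r,D_1,\dots)$. This reproduces the original distribution. ∎

Allowing mistakes to produce every outcome does not restore uniqueness. Bramson and Kalikow [4] construct a continuous $\gamma:\{0,1\}^\infty\to[\delta,1-\delta]$, with $0<\delta<1/2$, for which the rule $\Pr(s_t=1\mid h_t)=\gamma(h_t)$ has more than one invariant measure. To place it in the model above, take $p=2\delta$, mistakes uniform on $\{0,1\}$, and $f=(\gamma-\delta)/(1-2\delta)$. Stenflo [18] gives a related counterexample for a learning model of Karlin.

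Convergence in total variation on $S^\infty$ fails even when outcomes are independent tosses of a fair coin. From a fixed history each $w_t$ has finite support, whereas the invariant measure has no atoms.

A correct statement thus needs both a further hypothesis and a weaker conclusion. Let $Q(h,\cdot)$ be the distribution of the outcome at history $h$. For $j\ge0$ put
$$v_j=\sup\big\{\tfrac12|Q(h,\cdot)-Q(h',\cdot)|:\ h,h'\text{ share their first }j\text{ coordinates}\big\}.$$
Summability conditions on such coefficients go back to Doeblin and Fortet [9]. In Proposition 3 we have $v_j=2/(j+4)$, which is not summable.

**THEOREM 4.** *Suppose that Assumptions 1, 2b, 3, and 4 hold and that $\sum_jv_j<\infty$. Then $T$ has a unique invariant probability measure $w^*$, and for every $w_0$:*

(a) *$w_t\to w^*$ weakly;*

(b) *for each $r$, the distribution of the latest $r$ outcomes converges in total variation, at a geometric rate if $v_j$ decays geometrically;*

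(c) *with probability one, the empirical distribution of $(a_t,s_t)$ converges weakly to the measure $\pi$ in (3).*

*Proof.* See Appendix.

The proof adapts the comparison chain of Bressaud, Fernández, and Galves [5], and we claim no novelty for its method.

## 4. CONCLUSION

With bounded memory, a run of mistakes erases the past completely. Ignoring the rare windows that contain no such run reduces Canning's theorem to coin tossing, and a single lower bound yields the equilibrium, the rate of convergence, and the long run frequencies. With unbounded memory no finite run erases the past, and continuity of behavior is too weak to ensure that its influence disappears.

## APPENDIX

**LEMMA 1.** *Under Assumptions 1, 2a, 3, and 4, equation (1) holds with a measure $\mu_m$ that depends on neither $t$ nor $w_0$.*

*Proof.* The pattern of mistakes $(M_{t-m},\dots,M_{t-1})$ is independent of $\mathcal F_{t-m}$. It takes each of its finitely many values $\sigma$ with a probability $c_\sigma$ that depends on neither $t$ nor $w_0$.

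Condition on $\mathcal F_{t-m}$ and on a pattern $\sigma$ that contains a reset. During the first reset in $\sigma$, the $k$ action–outcome pairs are independent draws from $(\alpha_1\times\dots\times\alpha_n)(da)\,g(a,ds)$, whatever came before. These pairs determine the state at the end of the reset, since memory has length $k$. Each remaining period moves the state by a transition rule specified by $\sigma$. Hence the conditional distribution of $x_t$ is a probability measure $\nu_\sigma$ that depends on $\sigma$ alone. Take $\mu_m=\sum c_\sigma\nu_\sigma$, summed over the patterns that contain a reset. ∎

**THEOREM 2.** *Under Assumptions 1, 2a, 3, and 4, $T$ has a unique invariant probability measure $w^*$. For every $w_0$, (2) and (4) hold, and the empirical distribution of $(a_t,s_t)$ converges weakly to $\pi$ with probability one.*

*Proof.* We construct the limit in (i), treat probabilities in (ii), and treat frequencies in (iii). Part (iv) restates the result in terms of actions and outcomes.

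(i) For $t>m$ we have $R_{t,m}(B)\subseteq R_{t,m+1}(B)$, so $\mu_m\le\mu_{m+1}$. A window of length $m$ contains $\lfloor m/k\rfloor$ disjoint blocks of $k$ periods, and each is independently a reset with probability $p^{nk}$. Hence $1-\varepsilon_m\le\mu_m(X)\le1$. By monotone convergence, $\mu(B)=\lim_m\mu_m(B)$ defines a probability measure, and
$$\mu(B)-\mu_m(B)\le\mu(X)-\mu_m(X)\le\varepsilon_m.$$

(ii) For every $w_0$ and every $t\ge1$,
$$\Pr(x_t\in B)\ge\Pr(R_{t,t}(B))=\mu_t(B)\ge\mu(B)-\varepsilon_t.$$
The same inequality for $X\setminus B$ gives
$$|\Pr(x_t\in B)-\mu(B)|\le\varepsilon_t. \tag{5}$$
This proves (2), with $w^*$ the marginal of $\mu$ on $H$. Letting $t\to\infty$ in $w_{t+1}(G)=\int P(h,G)\,w_t(dh)$ gives $w^*=Tw^*$. Any invariant probability measure $w$ satisfies $w=T^tw\to w^*$, so it equals $w^*$.

(iii) Fix $m$. The event $R_{t,m}(B)$ belongs to $\mathcal F_t$ and, by (1), is independent of $\mathcal F_{t-m}$. So as $t$ runs through a residue class modulo $m$, these events are independent, each with probability $\mu_m(B)$. By Borel's law they almost surely have frequency $\mu_m(B)$ in each of the $m$ classes, and hence overall. Since $R_{t,m}(B)$ implies $x_t\in B$,
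$$\liminf_{N\to\infty}\frac1N\,\#\{1\le t\le N:x_t\in B\}\ge\mu_m(B)\quad\text{almost surely.}$$
Let $m\to\infty$, and apply the result to both $B$ and $X\setminus B$. The frequency of $B$ converges to $\mu(B)$ almost surely.

(iv) The pair $(a_t,s_t)$ consists of the first two coordinates of $x_{t+1}$. If $w_0=w^*$, it has distribution $\pi$ at every date. By (5), $\pi$ is therefore the corresponding marginal of $\mu$, and (iii) gives (4) for every $w_0$.

Finally, take a countable base of $A\times S$ that is closed under finite unions. Almost surely (4) holds for all its members at once. Every open set $O$ is an increasing union of members, so its lower limiting frequency is at least $\pi(O)$. This is the open set criterion for weak convergence [3, Theorem 2.1]. ∎

**THEOREM 4.** *Under Assumptions 1, 2b, 3, and 4, if $\sum_jv_j<\infty$, then $T$ has a unique invariant probability measure, and (a), (b), and (c) hold for every $w_0$.*

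*Proof.* We derive one estimate in (i), and deduce (a), (b), and (c) in (ii), (iii), and (iv).

(i) For bounded measurable $\phi$ on $H$, put $U\phi(h)=\int\phi(s,h)\,Q(h,ds)$, where $(s,h)$ is $h$ with $s$ placed in front. Let $\operatorname{var}_j\phi$ be the supremum of $|\phi(h)-\phi(h')|$ over histories that share their first $j$ coordinates. For such histories, $Q(h,\cdot)$ and $Q(h',\cdot)$ have a common part of mass at least $1-v_j$. Integrating separately over this part and the two remainders gives
$$\operatorname{var}_jU\phi\le(1-v_j)\operatorname{var}_{j+1}\phi+v_j\operatorname{var}_0\phi.$$
Let $Z_t$ be the Markov chain with $Z_0=0$ that moves from $j$ to $0$ with probability $v_j$, and otherwise to $j+1$. Iterating the inequality gives
$$\operatorname{var}_0U^t\phi\le E\big(\operatorname{var}_{Z_t}\phi\big). \tag{6}$$
Simultaneous mistakes ensure that $v_j\le1-p^n$. With summability, this gives $\beta=\prod_{j\ge0}(1-v_j)>0$. Each visit of $Z$ to zero is its last with probability $\beta$. So the date $L$ of the last visit is finite almost surely, and $Z_t=t-L$ for $t\ge L$.

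(ii) The measure $\theta_h$ is a finite mixture, with fixed weights, of point masses at profiles that are continuous in $h$. By Assumption 4, $Q(h,\cdot)$ is continuous in total variation, and so $U$ preserves continuity.

Let $\phi$ be continuous. Since $H$ is compact, $\operatorname{var}_j\phi\to0$, and (6) gives $\operatorname{var}_0U^t\phi\to0$. The intervals $[\min U^t\phi,\max U^t\phi]$ are nested, so $U^t\phi$ converges uniformly to a constant $c(\phi)$. The functional $c$ is positive and linear, with $c(1)=1$. By the Riesz representation theorem, $c(\phi)=\int\phi\,dw^*$ for a probability measure $w^*$. This measure is invariant because $c(U\phi)=c(\phi)$. Also $\int\phi\,dw_t=\int U^t\phi\,dw_0\to c(\phi)$, which proves (a) and uniqueness.

(iii) Let $G$ be a measurable set determined by the first $r$ coordinates. Applying (6) to its indicator gives
$$|w_t(G)-w^*(G)|\le\Pr(Z_t<r)\le\Pr(L>t-r)\to0,$$
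uniformly in $G$. Decomposing $L$ into excursions from zero gives
$$E\lambda^L=\beta\sum_{i\ge0}F(\lambda)^i,\qquad F(\lambda)=\sum_{j\ge0}\lambda^{j+1}v_j\prod_{u<j}(1-v_u).$$
Here $F(1)=1-\beta<1$. If $v_j$ decays geometrically, then $F$ is finite and continuous near $1$, so $F(\lambda)<1$ for some $\lambda>1$. Then $E\lambda^L<\infty$ and $L$ has a geometrically decaying tail. This proves (b).

(iv) Let $\psi$ be bounded and continuous on $A\times S$, and put $\phi(h)=\iint\psi(a,s)\,g(a,ds)\,\theta_h(da)$. As in (ii), $\phi$ is continuous, and $c(\phi)=\int\psi\,d\pi$. Fix $m$, and for $t\ge m$ let
$$Y_t=\psi(a_t,s_t)-U^m\phi(h_{t-m}).$$
The variable $Y_t$ is $\mathcal F_{t+1}$-measurable and has conditional mean zero given $\mathcal F_{t-m}$. Along each residue class modulo $m+1$, the $Y_t$ are therefore uniformly bounded and uncorrelated, with mean zero. The averages of any such sequence tend to zero almost surely [8, Theorem 5.1.2].

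It follows that, almost surely, every limit point of $N^{-1}\sum_{t<N}\psi(a_t,s_t)$ lies within $\operatorname{var}_0U^m\phi$ of $\int\psi\,d\pi$. Letting $m\to\infty$ gives almost sure convergence for each $\psi$. On a separable metric space, countably many bounded continuous functions determine weak convergence, so (c) follows. ∎
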